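# An infinite horizon problem with state constraints in which only one optimal orbit satisfies the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an inward pointing condition, the maximum principle for infinite horizon problems with state constraints is known to hold in normal form when the value function is locally Lipschitz. We show that no weaker modulus of continuity is enough, even for the abnormal form. Given a discount rate and a modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, we construct a smooth autonomous control-affine problem on a compact domain of $\mathbb R^4$ that satisfies the inward pointing condition and whose value function has modulus $C\omega$. All multipliers of all its optimal trajectories vanish, except along one periodic orbit on the boundary. Some exception is unavoidable for smooth autonomous discounted control-affine problems with a compact convex control set, a cost convex in the control, and a smooth compact constraint with inward pointing.

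*2020 Mathematics Subject Classification.* Primary: 49K15; Secondary: 49L20.

*Key words and phrases.* Infinite horizon, state constraints, maximum principle, nontriviality of multipliers, modulus of continuity.

## 1. Introduction

For $\lambda>0$, let $\mathscr P_\lambda$ be the problem

$$\text{minimize }\int_0^\infty e^{-\lambda t}\,l(x(t),u(t))\,dt \tag{1}$$

among the pairs $(x,u)$, called feasible, such that

$$\begin{cases}x'(t)=f(x(t),u(t)),\quad u(t)\in U&\text{a.e. }t\ge0\\ x(0)=x_0\\ x(t)\in A:=\{h\le0\}&t\ge0.\end{cases}\tag{2}$$

We write $v_\lambda(x_0)$ for its value. The data are smooth, $A$ is compact, and we assume the inward pointing condition

$$\min_{u\in U}\langle\nabla h(x),f(x,u)\rangle<0\qquad\text{whenever }h(x)=0.\tag{3}$$

Without state constraints, Halkin [8] proved that every optimal pair of a smooth infinite horizon problem satisfies the maximum principle with a nonzero multiplier. His theorem needs no assumption on the discount rate or on the value function. The multiplier $q^0$ of the cost may vanish, and much of the later literature concerns conditions that exclude this abnormal case and identify the co-state (see [2], [3], [6]).

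Problems with additional constraints have been studied by Seierstad [11], [12] and Tauchnitz [13]. The state constrained principle in [13] requires $f$ and $D_xf$ to be integrable on $[0,\infty)$ along the optimal pair. Basco, Cannarsa and Frankowska [5, Theorem 4.2] obtained the normal maximum principle, with sensitivity relations, at every interior initial state. Their main assumptions are inward pointing and local Lipschitz continuity of the value function. They also proved that $v_\lambda$ is Lipschitz for large $\lambda$ [5, Theorem 5.1].

In view of Halkin's theorem, one might expect that without Lipschitz continuity only normality and the sensitivity relations are lost. We prove that the maximum principle itself is lost. Fix $\lambda_0>0$ and a modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$. Theorem 4.1 provides $C^\infty$ data in $\mathbb R^4$ satisfying (3), and a periodic orbit $\Gamma\subset\partial A$, with two properties.

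- For $0<\lambda\le\lambda_0$, optimal pairs exist at every initial state. An optimal pair has a nontrivial multiplier, normal or abnormal, only if it stays on $\Gamma$.
- The function $v_{\lambda_0}$ has modulus of continuity $C\omega$.

No transversality condition, growth bound or sensitivity relation is imposed on the multipliers. Neither the modulus nor the range of discount rates can be pushed to the limit: by [5], there is no such example with a Lipschitz value function, and none that works for all $\lambda>0$. Nor can the exceptional set be empty, because for every problem in the class we consider some optimal pair has a nontrivial multiplier (Theorem 3.2).

To our knowledge, the earlier counterexamples for this type of problem concern normality or transversality, as in [2] and [8]. The phenomenon also differs from the finite horizon degeneracy studied in [1], which is caused by an endpoint on $\partial A$. Here the failure occurs at every interior initial state. Its closest analogue, which guided the construction, is Klee's example [9] of a closed convex set without support points in a countable product of lines.

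The construction has an economic reading. Two debts bear interest. In alternating time windows, one of them can be repaid by borrowing on the other, and the transaction earns a bonus. The state constraint forbids overpayment. The amount borrowed per unit repaid is zero at the instant when a window opens and positive afterwards. A multiplier must therefore give both the bonus and the repaid debt the price zero at that instant, and this forces the whole multiplier to vanish. On the other hand, very little can be traded near that instant, and the capacities of successive windows decrease very quickly. A debt can thus be reduced but never extinguished, and its eventual cost exceeds all the bonuses. So it is optimal never to trade. Two clock variables make the problem autonomous and lead every optimal trajectory not contained in $\Gamma$ into this regime.

Section 2 fixes the hypotheses and the notion of multiplier. Section 3 shows that one nontrivial multiplier always exists. The example is built in Section 4, and the modulus of its value function is estimated in Section 5. Two routine verifications are left to the Appendix.

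## 2. Preliminaries on state constrained problems

The letter $C$ denotes constants that depend only on the data and may change from line to line. Inequalities between vectors are understood componentwise.

**Hypothesis (H):**

- $U\subset\mathbb R^d$ is nonempty, compact and convex;
- $f:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ and $l:\mathbb R^n\times\mathbb R^d\to\mathbb R$ are $C^\infty$ and vanish for $x$ outside a compact set, $f$ is affine in $u$, and $l$ is convex in $u$;
- $h:\mathbb R^n\to\mathbb R$ is $C^\infty$, the set $A=\{h\le0\}$ is nonempty and compact, and (3) holds.

These conditions imply hypothesis (h) of [5] for $L=e^{-\lambda t}l$. The value function of [5] is then $V(t,\cdot)=e^{-\lambda t}v_\lambda$. Set

$$H(t,x,q^0,q,u)=\langle q,f(x,u)\rangle-q^0e^{-\lambda t}l(x,u).$$

**Definition 2.1.** Let $(x,u)$ be feasible on $I=[0,T]$ or $I=[0,\infty)$. Let $q^0\ge0$, let $p:I\to\mathbb R^n$ be locally absolutely continuous, and let $\mu$ be a locally finite nonnegative Borel measure on $I$, concentrated on $\{t>0:x(t)\in\partial A\}$. Define the right continuous function

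$$q(t)=p(t)+\int_{(0,t]}\nabla h(x)\,d\mu .$$

We call $(q^0,p,\mu)$ a *multiplier* of $(x,u)$ if, for a.e. $t\in I$,

$$(-p'(t),x'(t))\in\operatorname{co}\big\{\big(\nabla_xH(t,x(t),q^0,q(t),\hat u),\,f(x(t),\hat u)\big):\hat u\in U\big\},\tag{4}$$

$$H(t,x(t),q^0,q(t),u(t))=\max_{\hat u\in U}H(t,x(t),q^0,q(t),\hat u).\tag{5}$$

It is *trivial* if $q^0=0$ and $q\equiv0$. In that case $p$ and $\mu$ vanish as well.

**Remark 1.** The definition is deliberately weak. An atom of $\mu$ at $t=0$ can be absorbed into $p$. The classical adjoint equation and the Hamiltonian inclusion both imply (4).

So does the Euler–Lagrange inclusion (ii) of [5, Theorem 4.2]. Indeed, put $F=(f,L)$. A regular normal $(r,Q)$ to the graph of $F(\cdot,U)$ at $(x,F(x,\hat u))$ is orthogonal to the graph of $F(\cdot,\hat u)$, so $r=-D_xF(x,\hat u)^*Q$. Since $U$ is compact, each limiting normal has the same form, for some control that produces the given velocity.

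We use three standard facts, valid under (H).

**(F1)** Optimal pairs exist at every point of $A$, both for $\mathscr P_\lambda$ and for the problem with finite horizon $T$ and free endpoint. The dynamic programming principle holds, so tails of optimal pairs are optimal. The function $v_\lambda$ is bounded, and it differs from the value with horizon $T$ by at most $Ce^{-\lambda T}$.

**(F2)** For every $T$ there is $C_T$ with the following property. If $(x,u)$ is feasible and $\tilde x_0\in A$, then some feasible pair $(\tilde x,\tilde u)$ starting at $\tilde x_0$ satisfies

$$|\tilde x(t)-x(t)|+\Big|\int_0^te^{-\lambda t'}\big(l(\tilde x,\tilde u)-l(x,u)\big)dt'\Big|\le C_T|\tilde x_0-x(0)|\qquad\forall t\in[0,T].$$

This is the neighbouring feasible trajectory theorem [7, Theorem 3.3] for the system augmented by the cost, as used in [5, (33)]. Together with (F1), it shows that $v_\lambda$ is continuous.

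**(F3)** A pair that is optimal for horizon $T$ and starts in $\operatorname{int}A$ has a nontrivial multiplier on $[0,T]$ with $q(T)=0$ (see [14, Chapter 9]).

## 3. Existence of one nontrivial multiplier

We begin with a quantitative form of the familiar fact that inward pointing implies normality on a finite horizon (see [10], and compare [5, Lemma 3.4]). It bounds a multiplier in terms of its later values.

**Lemma 3.1.** *Assume (H). There is $C$ such that every multiplier of every feasible pair satisfies*

$$|q(t_0)|+\mu((t_0,t_1])\le C\big(q^0+|q(t_1)|\big)$$

*for all $t_0,t_1\in I$ with $t_0\le t_1\le t_0+1$. In particular, if $q^0=0$ and $q(t_1)=0$, then $q=0$ on $[0,t_1]$.*

*Proof.* By iteration we may assume $t_1-t_0\le\delta$, where $\delta>0$ is small and depends only on the data. Put $Q=q^0+|q(t_1)|$ and $m(t)=\mu((t,t_1])$. The function $m$ is nonincreasing and right continuous. By (4), $|p'|\le C(q^0+|q|)$, so Gronwall's lemma gives $|q(t)|\le C(Q+m(t))$ on $[t_0,t_1]$. It therefore suffices to show that $m(t_0)\le Q/\delta$.

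Suppose not, and let $t_*=\sup\{t\in[t_0,t_1]:m(t)>Q/\delta\}$. Then $t_*>t_0$, and $\mu((t,t_*])>0$ for all $t\in[t_0,t_*)$. Hence $x(t_*)\in\partial A$. Let $n_*=\nabla h(x(t_*))$. By (3) and compactness, there are $\eta>0$, depending only on the data, and $u_*\in U$ such that $\langle n_*,f(x(t_*),u_*)\rangle\le-\eta$.

For $t\in[t_0,t_*)$ we have

$$|q(t)+m(t)n_*|\le C(Q+\delta m(t))\le C\delta\,m(t).$$

By (5), $\langle q,x'-f(x,u_*)\rangle\ge-Cq^0\ge-C\delta m$ a.e. on this interval. Dividing by $m$ gives $\langle n_*,x'-f(x,u_*)\rangle\le C\delta$. Thus $(h\circ x)'\le-\eta+C\delta<0$ a.e. on $[t_0,t_*]$ if $\delta$ is small. This yields $h(x(t_0))>h(x(t_*))=0$, which contradicts feasibility. □

**Theorem 3.2.** *Assume (H) and let $\lambda>0$. Then, for some initial state in $A$, some optimal pair of $\mathscr P_\lambda$ has a nontrivial multiplier.*

*Proof.* Let $\mathscr M_T$ be the set of all $(x,u,p,\mu)$ such that $(x,u)$ is optimal for horizon $T$ at its own initial state and $(1,p,\mu)$ is a multiplier with $q(T)=0$. By (F3) and Lemma 3.1, $\mathscr M_T$ is nonempty and

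$$\Lambda_j:=\sup\{|q(0)|:(x,u,p,\mu)\in\mathscr M_T,\ 0<T\le j\}<\infty .$$

Shift an element of $\mathscr M_T$ by $t<T$ and multiply $q$ and $\mu$ by $e^{\lambda t}$. The result belongs to $\mathscr M_{T-t}$. Hence $|q|\le\Lambda_j$ on all of $[0,T]$ whenever $T\le j$.

There are $\epsilon>0$, times $T_j\le j$ with $T_j\to\infty$, and elements of $\mathscr M_{T_j}$ such that

$$1+|q_j(0)|\ge\epsilon(1+\Lambda_j).$$

Indeed, if $(\Lambda_j)$ is bounded, any element of $\mathscr M_j$ will do. Otherwise we choose $|q_j(0)|\ge\Lambda_j/2$, which forces $T_j\to\infty$.

Divide these multipliers by $1+\Lambda_j$ and keep the notation. Then $q_j^0\le1$, $|q_j|\le1$ and $q^0_j+|q_j(0)|\ge\epsilon$. By Lemma 3.1, the measures $\mu_j$ are uniformly bounded on bounded intervals, and

$$q_j^0+|q_j(t)|\ge\epsilon/C\qquad\forall t\in[0,1].\tag{6}$$

Along a subsequence, $q_j^0\to q^0$, $(x_j,p_j)\to(x,p)$ locally uniformly, $(u_j,x_j',p_j')\rightharpoonup(u,x',p')$ in $L^2_{\rm loc}$, and $\mu_j\rightharpoonup^*\mu$ locally. After absorbing a possible atom at $0$ into $p$, we have $q_j(t)\to q(t)$ for all but countably many $t$.

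By (F1), for fixed $T$ and large $j$,

$$\int_0^Te^{-\lambda t}l(x_j,u_j)\,dt\le v_\lambda(x_j(0))+Ce^{-\lambda T}.$$

Since $l$ is convex in $u$ and $v_\lambda$ is continuous, $(x,u)$ is optimal for $\mathscr P_\lambda$. The right side of (4) is convex, compact and continuous in $(x,q^0,q)$, so (4) passes to the limit by the convergence theorem [4, Theorem 7.2.2]. Condition (5) passes to the limit in integral form, because $H$ is concave in $u$. By (6), the limit multiplier is nontrivial. □

## 4. The counterexample

**Theorem 4.1.** *Let $\lambda_0>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(r)/r\to\infty$ as $r\to0$. There exist data satisfying (H), with $n=4$, $U=[0,1]^2\times[-1,1]^2$ and $A$ connected, and a closed curve $\Gamma\subset\partial A$, such that:*

*(i) up to a shift of time, exactly one feasible trajectory is contained in $\Gamma$, and it is periodic and optimal for all $\lambda\in(0,\lambda_0]$;*

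*(ii) for every $\lambda\in(0,\lambda_0]$, an optimal pair of $\mathscr P_\lambda$ has a nontrivial multiplier if and only if its trajectory is contained in $\Gamma$;*

*(iii) $|v_{\lambda_0}(x)-v_{\lambda_0}(\tilde x)|\le C\omega(|x-\tilde x|)$ for all distinct $x,\tilde x\in A$.*

By rescaling time we may assume $\lambda_0=1$. We work with states

$$x=(s,\theta,y)\in(\mathbb R/2\mathbb Z)\times(\mathbb R/12\mathbb Z)\times\mathbb R^2,\qquad Y:=y_1+y_2.$$

Here $s$ and $\theta$ are the clocks, $y_1$ and $y_2$ are the debts, and $Y$ is the total debt. The map

$$\Phi(x)=\big(e^{y_1}\cos\pi s,\ e^{y_1}\sin\pi s,\ e^{y_2}\cos\tfrac{\pi\theta}6,\ e^{y_2}\sin\tfrac{\pi\theta}6\big)$$

is a diffeomorphism onto an open subset of $\mathbb R^4$. The data of the theorem are obtained by transporting those below with $\Phi$ and truncating them outside a neighbourhood of the compact set $\Phi(A)$. This changes distances on $A$ by bounded factors, and it preserves multipliers (see the Appendix).

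**The constraint.** Let $I_1=[0,\frac12]$ and $I_2=[1,\frac32]$ be the two windows in $\mathbb R/2\mathbb Z$. Choose smooth functions $\sigma_1,\sigma_2:\mathbb R/2\mathbb Z\to[0,1]$ with $\sigma_1+\sigma_2=1$ and $\sigma_i=1$ on $I_i$, and write $\sigma=(\sigma_1,\sigma_2)$. Let $\beta:\mathbb R\to[0,\infty)$ be smooth and convex, with zero set $[0,4]$ and $\beta(r)/|r|\to\infty$ as $|r|\to\infty$. Define

$$h(s,y)=\sum_{i=1}^2\big(\beta(y_i)-\sigma_i(s)y_i\big),\qquad A=\{h\le0\},\qquad\Gamma=\{\theta=0,\ y=0\}.$$

The set $A$ is compact. For fixed $(s,\theta)$, its section is convex and contains $[0,4]^2$, so $A$ is connected. At points of $A$,

$$s\in I_i\ \Rightarrow\ y_i\ge0,\qquad\qquad y\le0\ \Rightarrow\ y=0.\tag{7}$$

**The coefficients.** Let $J=(-1,0)\subset\mathbb R/12\mathbb Z$. Fix smooth functions as follows:

- $g:\mathbb R/12\mathbb Z\to[0,\frac12]$ vanishes only at $0$, and $g(\theta)=\theta^2e^{1/\theta}$ on $J$;
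- $\chi:\mathbb R\to[0,\frac12]$ vanishes exactly on $(-\infty,1]$ and equals $\frac12$ on $[2,\infty)$;
- $c:\mathbb R/12\mathbb Z\to[0,\infty)$ is supported in $(4,7)$ and equals a large constant $c_0$ on $[5,6]$.

Note that $g$ decreases from $1/e$ to $0$ on $[-1,0]$. The *age* of $\theta\in[-1,0)$ is

$$\tau=e^{-1/\theta}-e\in[0,\infty).$$

It satisfies $d\tau/d\theta=1/g$. We denote by $\vartheta(\tau)$ the point of age $\tau$. The remaining coefficients come from the next lemma, whose proof is in the Appendix.

**Lemma 4.2.** *(a) There is a smooth $\kappa:\mathbb R/12\mathbb Z\to[0,\frac12]$, positive exactly on $J$, such that $k=\kappa\circ\vartheta$ satisfies $k(\tau)\le1/(1+\tau)$, $\int_0^\infty k=\infty$, and*

$$W(r):=1+\int_0^{2\log(1/r)}k(\tau)\,d\tau\le C\,\frac{\omega(r)}r\qquad\forall r\in(0,1).\tag{8}$$

*(b) Let $\delta_0,\delta_1,\dots$ be positive numbers. There are a smooth $1$-periodic function $a$ with values in $[0,1]$, positive exactly on $(0,\frac12)+\mathbb Z$, and a smooth $b:\mathbb R/12\mathbb Z\to[0,\infty)$, positive exactly on $J$, such that $b\le\kappa/2$, $|b'|\le1$, and*

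$$\int_0^{1/N}a(s)\,ds\le\delta_N\quad(N\ge1),\qquad 2\int_{N/2}^\infty b(\vartheta(\tau))\,d\tau\le\delta_N\quad(N\ge0).\tag{9}$$

Fix $\kappa$ as in (a), and put $K_N=(N+1)^{2N+1}$. For $N\ge1$, choose $T_N>4N$ so that

$$\int_{2N}^{T_N/2}k(\tau)\,d\tau\ge8e^NK_N.\tag{10}$$

Then choose a sequence $\varepsilon_0>\varepsilon_1>\dots$ tending to $0$ with

$$\varepsilon_{N-1}<\tfrac12e^{-T_N-6}\int_{\vartheta(2T_N)}^0\kappa(\theta)\,d\theta\qquad(N\ge1).\tag{11}$$

Let $a$ and $b$ be given by (b) with $\delta_N=\varepsilon_N/(6K_N)$.

Finally, let $\rho(s)$ be the fractional part of $s$. Set $\zeta=(-1,\rho)$ on $I_1$, $\zeta=(\rho,-1)$ on $I_2$, and $\zeta=0$ elsewhere. The product $a\zeta$ is smooth.

**The problem.** For $u=(u_1,u_2,w)\in[0,1]^2\times[-1,1]^2$ and a large constant $M$, the dynamics and the cost are

$$\begin{cases}s'=1+b(\theta)w_1\\ \theta'=g(\theta)\big(1+b(\theta)w_2\big)+\chi(Y)\\ y'=y-Mu_1\nabla_yh(s,y)+u_2\,a(s)b(\theta)\,\zeta(s)+c(\theta)w,\end{cases}\tag{12}$$

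$$l(x,u)=\kappa(\theta)Y-u_2\,a(s)b(\theta)+b(\theta)|w|^2.\tag{13}$$

The control $u_1$ provides inward pointing, and $u_2$ performs the transaction. The control $w$ can cancel the debts when $\theta\in[5,6]$. When $\theta\in J$ it acts on the clocks, which would otherwise carry multipliers of their own.

We write $z=u_2a(s)b(\theta)$ for the trading rate. Since $b\le\frac14$,

$$0\le z\le\tfrac14,\qquad\tfrac34\le s'\le\tfrac54,\qquad\tfrac12g(\theta)\le\theta'\le1.\tag{14}$$

Moreover,

$$\tfrac12\le\tau'\le2\qquad\text{while }\theta\in[-1,0)\text{ and }Y\le1.\tag{15}$$

In particular, $\theta$ cannot reach $0$ from the left while $Y\le1$. Since $\beta'\le0$ on $(-\infty,4]$, we also have

$$y_i'\ge y_i+z\,\zeta_i(s)\qquad\text{while }\theta\notin(4,7)\text{ and }y_i\le4.\tag{16}$$

**Lemma 4.3.** *If $M$ and $c_0$ are large enough, then (3) holds, and so do the following statements.*

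*(a) From every point of $A$ with $\theta=5$ there starts a feasible pair along which $l\equiv0$.*

*(b) Let a feasible pair satisfy $\theta\notin(4,7)$ on $[t_0,t_1]$. If $y(t_0)\ge0$ or $t_1\ge t_0+2$, then $y(t_1)\ge0$.*

*(c) If a feasible pair starts with $\theta\in[-1,0]$, $y\ge0$ and $Y\ge1$, then $\theta$ reaches $1$ within time $6$, and $l\ge\kappa(\theta)/2$ until then.*

*Proof.* The function $h(s,\cdot)$ is convex and equals $-1$ at $(1,1)$. Hence $\nabla_yh\ne0$ on the compact set $\{h=0\}$. For $u_1=1$, $u_2=0$, $w=0$, the derivative of $h$ along (12) is

$$\partial_sh+\langle\nabla_yh,y\rangle-M|\nabla_yh|^2 .$$

It is negative on $\{h=0\}$ for large $M$, which proves (3).

(a) For $t\in[0,1]$ and any control, $\theta\in[5,6]$, $s'=1$ and $l=0$. Let $y$ move at constant speed from $y(0)$ to $(1,1)$ during $[0,\delta]$, and then to $0$ during $[\delta,1]$. By convexity, $h(s(t),y(t))\le Ct-t/\delta$ on $[0,\delta]$. So this path stays in $A$ for a small $\delta$ that does not depend on the initial point. It is generated by $u_1=u_2=0$ and $w=(y'-y)/c_0$, which is admissible for large $c_0$. After time $1$ we use $u=0$, which keeps $y=0$ and $l=0$.

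(b) Where $y_i<0$, we have $s\notin I_i$ by (7), so $y_i'\ge y_i$ by (16). Hence a nonnegative $y_i$ cannot become negative. By (14), $s$ meets both windows during any closed time interval of length $2$, and (7) applies there.

(c) We have $y\ge0$ by (b). By (16), $Y'\ge Y-z\ge\frac34$ while $1\le Y\le4$. So $Y\ge1$ throughout, and $Y\ge2$ from time $2$ on. From then on $\theta'\ge\frac12$. Finally, $l\ge\kappa Y-b\ge\kappa/2$. □

The next lemma is the core of the construction. It says that a debt cannot be extinguished while $\theta\in J$, and that it costs more than all the bonuses it can earn.

**Lemma 4.4.** *Let a feasible pair start with $\theta\in[-1,0)$ and $y\ge0$, and let $T=\inf\{t\ge0:Y(t)\ge1\}$.*

*(a) If $T=\infty$, then $y\equiv0$ and $u_1=z=0$ a.e.*

*(b) If $T<\infty$, $\theta(0)=-1$ and $0<\lambda\le1$, then the discounted cost accumulated until $\theta$ first reaches $1$ is strictly positive.*

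*Proof.* Up to time $T$ we have $\theta\in[-1,0)$ and $y\ge0$. Put $G=\int_0^Tz\,dt$. By (9) and (15),

$$\int_N^Tz\,dt\le\delta_N\qquad\text{for every integer }0\le N\le T.\tag{17}$$

In particular, $G\le\varepsilon_0$. We claim that, for every integer $N\ge1$,

$$e^{-t}Y(t)\ge\frac{e^{-N}}{K_N}\Big(G-\frac{\varepsilon_N}2\Big)\qquad\text{whenever }N\le t<T.\tag{18}$$

Assume $N<T$. The times at which $s$ is an integer divide $[0,N]$ into at most $2N+1$ intervals. Let $[t_0,t_1]$ be one of them, and put $\gamma=\int_{t_0}^{t_1}z\,dt$. On this interval, trading takes place in only one window $I_i$. Let $j$ be the other index.

By (9) and (14), the times with $\rho(s)<1/N$ contribute at most $\delta_N$ to $\gamma$. Hence (16) gives

$$Y(t_1)\ge y_j(t_1)\ge\int_{t_0}^{t_1}\rho(s)z\,dt\ge\frac{\gamma-\delta_N}N,\qquad\qquad Y(t_1)\ge Y(t_0)-\gamma .$$

With $Z=Y+\delta_N$, it follows that $\gamma\le NZ(t_1)$ and $Z(t_0)\le(N+1)Z(t_1)$. We sum over the intervals, starting from the last one, and use (17):

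$$G\le N\sum_{m=0}^{2N}(N+1)^m\,Z(N)+\delta_N\le K_N\big(Y(N)+2\delta_N\big).$$

On the other hand, $Y'\ge Y-z$ and (17) give $e^{-t}Y(t)\ge e^{-N}(Y(N)-\delta_N)$ for $N\le t<T$. Since $3K_N\delta_N=\varepsilon_N/2$, the claim (18) follows.

(a) Letting $t\to\infty$ in (18), we get $G\le\varepsilon_N/2$ for all $N$. Thus $z=0$ a.e. Now $Y'\ge Y$ and $0\le Y<1$, so $y\equiv0$. The last equation in (12) then reads $Mu_1\sigma=0$, so $u_1=0$ a.e.

(b) Split the cost at time $T$ as $S_1+S_2$. Since $e^{-t}\le e^{-\lambda t}\le1$, formula (13), Lemma 4.3(c) and the bound $\theta'\le1$ give

$$S_1\ge\int_0^Te^{-t}\kappa(\theta)Y\,dt-G,\qquad S_2\ge\tfrac12e^{-T-6}\int_{\theta(T)}^0\kappa(\theta)\,d\theta>0 .$$

This settles the case $G=0$. If $G>0$, take $N\ge1$ with $\varepsilon_N<G\le\varepsilon_{N-1}$.

Suppose first that $T\le T_N$. Then $\theta(T)\le\vartheta(2T_N)$ by (15), and (11) gives $S_2>\varepsilon_{N-1}\ge G\ge-S_1$.

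Suppose now that $T>T_N$. By (15) and (10),

$$\int_N^{T_N}\kappa(\theta(t))\,dt\ge\frac12\int_{2N}^{T_N/2}k(\tau)\,d\tau\ge4e^NK_N .$$

By (18), $e^{-t}Y\ge e^{-N}G/(2K_N)$ on $[N,T_N]$. Hence $S_1\ge2G-G>0$. □

**Lemma 4.5.** *Let $0<\lambda\le1$.*

*(a) $v_\lambda=0$ at all points of $A$ with $\theta\in[0,5]$.*

*(b) If an optimal trajectory is not contained in $\Gamma$, then from some time on $\theta\in J$, $y=0$, and $u_1=z=0$, $w=0$ a.e.*

*Proof.* We lift $\theta$ to a nondecreasing real function.

(a) Consider a feasible pair with $\theta(0)=5$. The running cost vanishes while $\theta\notin J$ modulo $12$. Before each entrance into $J$, the clock $\theta$ spends at least four units of time in $[7,11]$ modulo $12$. So $y\ge0$ at the entrance, by Lemma 4.3(b). By Lemma 4.4, a passage through $J$ either lasts forever and has nonnegative cost, or is completed and has positive cost.

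Together with Lemma 4.3(a), this shows that $v_\lambda=0$ when $\theta=5$. It also shows that optimal pairs starting there satisfy $\theta<12$ forever.

If $\theta(0)\in[0,5]$, then $l=0$ until $\theta$ reaches $5$, or forever if it never does. So $v_\lambda=0$ at these points too.

(b) Tails of optimal pairs are optimal, so $\theta$ is bounded by the proof of (a). By (14), it converges to a zero of $g$, which we may take to be $0$. For all large $t$ we then have $\theta\in(-1,0]$, $y\ge0$ by Lemma 4.3(b), and $Y<1$ by Lemma 4.3(c).

Suppose that $\theta<0$ for all $t$. Then Lemma 4.4(a) applies to a tail of the pair, and $l=b(\theta)|w|^2$ on that tail. Since $u=0$ is feasible there and has zero cost, optimality gives $w=0$ a.e. This is the asserted behaviour.

Otherwise, let $t_1$ be the first time at which $\theta=0$. Then $\theta=0$ and $z=0$ on $[t_1,\infty)$. If some $y_i$ were positive at a time $t\ge t_1$, then (16) would give $y_i\ge4$ for all large times, which is impossible. So $y\le0$ on $[t_1,\infty)$, and $y=0$ there by (7). If $t_1>0$, then $Y<1$ just before $t_1$, and (15) prevents $\theta$ from reaching $0$. Hence $t_1=0$, and the trajectory is contained in $\Gamma$. □

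*Proof of Theorem 4.1 (i) and (ii).* On $\Gamma$ we have $s'=1$ and $l=0$, and the control $u=0$ keeps the state on $\Gamma$. With Lemma 4.5(a), this proves (i). Since $l$ and $\nabla_xl$ vanish on $\Gamma\times U$, the triple $(1,0,0)$ is a multiplier of every pair that stays on $\Gamma$.

Now let $(q^0,p,\mu)$ be a multiplier of any other optimal pair. Write $q=(q_s,q_\theta,-P)$ with $P=(P_1,P_2)$, and consider the tail given by Lemma 4.5(b). There $\nabla_yh=-\sigma$ and $c(\theta)=0$, so the part of $H$ that depends on the control is

$$b\,\big(q_sw_1+g\,q_\theta w_2-q^0e^{-\lambda t}|w|^2\big)-Mu_1\langle P,\sigma\rangle+u_2\,ab\,\big(q^0e^{-\lambda t}-\langle P,\zeta\rangle\big).$$

Since $w=0$ is a maximizer and $b,g>0$, we get $q_s=q_\theta=0$ on the tail.

For a.e. $t$ with $s(t)\in\operatorname{int}I_i$, we have $ab>0$, and $u_1=u_2=0$ is a maximizer. With $j$ the other index, this means

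$$P_i(t)\ge0,\qquad q^0e^{-\lambda t}+P_i(t)\le\rho(s(t))\,P_j(t).\tag{19}$$

Let $t_*$ be a time in the tail at which $s$ is the left endpoint of $I_i$, and let $t\downarrow t_*$ in (19). Then $\rho(s(t))\to0$ and $P(t)\to P(t_*)$, so

$$q^0=0,\qquad P_i(t_*)=0.\tag{20}$$

At $y=0$ the derivatives $\chi'(Y)$ and $D^2_yh$ vanish. As $q^0=0$, it follows that $\nabla_yH=-P$ for every control. Thus (4) gives $dP=-P\,dt+\sigma\,d\mu$ on the tail, and each $e^tP_i(t)$ is nondecreasing. By (20), it vanishes at arbitrarily large times. Therefore it vanishes at all large times.

We have shown that $q^0=0$ and $q(t)=0$ for all large $t$. By Lemma 3.1, the multiplier is trivial. □

## 5. Modulus of continuity of the value function

In this section $\lambda=1$, and $v$ is the value function of the problem (12)–(13). In view of (8) and the boundedness of $v$, the next result proves Theorem 4.1(iii).

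**Theorem 5.1.** *There is $C$ such that, for all small $r>0$,*

$$|v(x_0)-v(\tilde x_0)|\le C\,rW(r)\qquad\text{whenever }x_0,\tilde x_0\in A,\ |x_0-\tilde x_0|\le r.$$

*Proof.* Let $A_+=\{x\in A:\theta\in[-1,0],\ y\ge0\}$. We proceed in three steps.

**Step 1.** *If $x_0\in A_+$ has $Y\ge1$, then $|v(x_0)-v(\tilde x_0)|\le C|x_0-\tilde x_0|$ for all $\tilde x_0\in A$.*

Since $v$ is bounded, we may assume that the two points are close. Take an optimal pair from either one, and the pair from the other one given by (F2) on $[0,6]$. By Lemma 4.3(c), the trajectory from $x_0$ has $\theta=1$ at some time $t\le6$. The other trajectory then has $\theta\in[0,2]$. By Lemma 4.5(a), $v$ vanishes at both positions. The estimate now follows from (F2) and dynamic programming.

**Step 2.** *The theorem holds for $x_0,\tilde x_0\in A_+$.*

By Step 1, we may assume that both total debts are less than $1$. Let $(x,u)$ be optimal at $x_0$. We construct a pair from $\tilde x_0$ up to the time

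$$T=\min\Big\{\log(1/r),\ \inf\{t:\max(Y(t),\tilde Y(t))\ge1\}\Big\}.$$

It uses the same $u_1$ and $w$, and it reduces $u_2$ only when this is needed to keep $\tilde y\ge0$.

More precisely, $(\tilde s,\tilde\theta)$ solves the first two equations of (12) with $\chi=0$. With $\tilde z=u_2a(\tilde s)b(\tilde\theta)$, we let

$$\tilde y'=\tilde y+Mu_1\sigma(\tilde s)+(\tilde z-\nu)\,\zeta(\tilde s),$$

where $\nu=0$ outside the windows. On a maximal time interval with $\tilde s\in I_i$, starting at $t_0$, we define $\nu$ by the Skorokhod reflection formula

$$\int_{t_0}^te^{-t'}\nu\,dt'=\max\Big\{0,-\min_{[t_0,t]}F\Big\},\qquad F(t)=e^{-t_0}\tilde y_i(t_0)+\int_{t_0}^te^{-t'}(Mu_1-\tilde z)\,dt'.$$

Then $\tilde y\ge0$ and $0\le\nu\le\tilde z$. Also, $\nu=0$ a.e. on the part of this interval where $\tilde y_i>0$. Up to time $T$, both $y$ and $\tilde y$ lie in $[0,1]^2$, where $\nabla_yh=-\sigma$. So the new pair is feasible, and both trajectories stay in $A_+$.

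Since $g$ is nonincreasing on $[-1,0]$, $g\le\frac12$ and $|b'|\le1$, we have $|\tilde\theta-\theta|'\le\frac12|\tilde\theta-\theta|$ and $|\tilde s-s|'\le|\tilde\theta-\theta|$. Hence

$$|\tilde\theta-\theta|+|\tilde s-s|\le3re^{t/2}.\tag{21}$$

The difference $\Delta=\tilde y-y$ therefore satisfies $\Delta'=\Delta-\nu\zeta(\tilde s)+O(re^{t/2})$.

At a.e. time when $\nu>0$ and $\tilde s\in I_i$, we have $\Delta_i\le0$ and $|\Delta_i|'=-\Delta_i'$. So the reflection contributes $-\nu$ to $|\Delta_i|'$. It contributes at most $\rho\nu\le\nu/2$ to the derivative of the absolute value of the other component. Thus $E=|\Delta_1|+|\Delta_2|$ satisfies $E'\le E-\nu/2+Cre^{t/2}$, which gives

$$e^{-t}E(t)+\frac12\int_0^te^{-t'}\nu\,dt'\le Cr\qquad\forall t\in[0,T].\tag{22}$$

By (13) and (21), $l(\tilde x,\tilde u)-l(x,u)\le\kappa(\theta)E+\nu+Cre^{t/2}$. With (22), we obtain

$$\int_0^Te^{-t}\big(l(\tilde x,\tilde u)-l(x,u)\big)\,dt\le Cr\Big(1+\int_0^T\kappa(\theta(t))\,dt\Big).$$

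The last integral is zero if $\theta(0)=0$. Otherwise, let $\tau_0$ be the age of $\theta(0)$. By (15) and the bound $k(\tau)\le1/(1+\tau)$, that integral is at most

$$2\int_{\tau_0}^{\tau_0+2T}k\le2\Big(\int_0^{2T}k+1\Big)\le2W(r).$$

Finally, $e^{-T}|v(\tilde x(T))-v(x(T))|\le Cr$. If $T=\log(1/r)$, this holds because $v$ is bounded. Otherwise it follows from Step 1, because $|\tilde x(T)-x(T)|\le Cre^T$ by (21) and (22). Dynamic programming now gives $v(\tilde x_0)-v(x_0)\le CrW(r)$, and the two points can be exchanged.

**Step 3.** *The general case.*

By Lemma 4.5(a), $v(s,\theta,y)=v(s,\min\{\theta,0\},y)$ for $\theta\in[-1,4]$. So Step 2 extends to the set $A_+'=\{x\in A:\theta\in[-1,4],\ y\ge0\}$.

Let $(x,u)$ be optimal at $x_0\in A$. By (14), $\theta$ lies in the arc $[-\frac12,1]$ at some time $t_0\le T_*$, where $T_*$ depends only on $g$. It then lies in $[-\frac12,3]$ during $[t_0,t_0+2]$. Let $(\tilde x,\tilde u)$ be given by (F2) on $[0,T_*+2]$. For small $r$, we have $\tilde\theta\in[-1,4]$ during $[t_0,t_0+2]$.

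By Lemma 4.3(b), both trajectories are in $A_+'$ at time $t_0+2$. Their distance is then at most $C_1r$, for a constant $C_1\ge1$. Since $W$ is nonincreasing,

$$v(\tilde x_0)-v(x_0)\le Cr+C\,C_1r\,W(C_1r)\le CrW(r).$$

Exchanging the two points completes the proof. □

**Corollary 1.** *Let $\omega$ be as in Theorem 4.1. In [5, Theorem 4.2], local Lipschitz continuity of the functions $V(i,\cdot)$ cannot be replaced by continuity with modulus $\omega$. This remains so if the sensitivity and transversality relations are dropped, abnormal nontrivial multipliers are allowed, and the conclusion is asserted for just one optimal pair at just one interior initial state.*

*Proof.* In Theorem 4.1, take $\lambda=\lambda_0$ and multiply $l$ by a small positive constant, so that (iii) holds with $C=1$. This affects neither the optimal pairs nor the existence of nontrivial multipliers. Since $\Gamma\subset\partial A$, the claim follows from (ii) and Remark 1. □

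**Remark 2.** (a) The pair with $\theta(0)=5$, $u_1=u_2=0$ and $y(t)=\max\{1-t,0\}(1,1)$, with $w=0$ after time $1$, is optimal and starts in $\operatorname{int}A$. Taking $\hat u_1=1$ shows that, for all $t\ge0$,

$$\min_{\hat u\in U}\big\langle\nabla h(x(t)),\,f(x(t),\hat u)-f(x(t),u(t))\big\rangle\le-M/2.$$

A maximum principle under a qualification of this form is recalled in the introduction of [5]. The example shows that such a statement needs further hypotheses.

(b) The construction uses flat functions and a nonconvex set $A$. We do not know whether there is an example with real analytic data, or whether the dimension $4$ can be lowered.

## Appendix

*Proof of Lemma 4.2.* (a) Put $\xi(r)=\log(e+2\log(1/r))$ for $0<r<1$. Choose $\xi_1\ge1$ and $\xi_{j+1}\ge\xi_j+1$ so that $\xi(r)\ge\xi_j$ implies $\omega(r)\ge jr$. Let $\varphi\not\equiv0$ be smooth and supported in $[0,1]$, with $0\le\varphi\le\frac12$. Define $\psi=0$ on $(-\infty,1]$ and

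$$\psi(\xi)=\tfrac12\exp\Big(-\xi-\frac1{\xi-1}\Big)+\sum_{j\ge1}\varphi(\xi-\xi_j)\qquad(\xi>1).$$

This function is smooth, each of its derivatives is bounded, and $0<\psi\le1$ on $(1,\infty)$. Moreover, $\int_1^\infty\psi=\infty$ and $\int_1^{\xi(r)}\psi\le1+\omega(r)/r$.

Set $\kappa(\theta)=e^{1/\theta}\psi(-1/\theta)$ on $J$, and $\kappa=0$ elsewhere. All derivatives of $\kappa$ tend to zero at both ends of $J$, so $\kappa$ is smooth. Also, $\kappa\le1/e$ and

$$k(\tau)=\frac{\psi(\log(e+\tau))}{e+\tau},\qquad\int_0^Rk=\int_1^{\log(e+R)}\psi .$$

Thus $\int_0^\infty k=\infty$ and $W(r)\le2+\omega(r)/r$. Since $\omega(r)/r$ has a positive lower bound on $(0,1)$, (8) follows.

(b) Take nonnegative smooth functions $\varphi_j$, $j\ge1$, with compact supports in $J$, whose positivity sets cover $J$. Each $\varphi_j$ contributes to only finitely many of the integrals in (9), and $\kappa$ has a positive minimum on its support. So we can choose $\gamma_j>0$ such that $\|\gamma_j\varphi_j\|_{C^j}\le2^{-j}$, and such that $\gamma_j\varphi_j$ satisfies all the upper bounds required of $b$ with right sides multiplied by $2^{-j}$. Then $b=\sum_j\gamma_j\varphi_j$ has the stated properties. The function $a$ is obtained in the same way on $(0,\frac12)$, and is then extended by zero and by periodicity. □

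*Invariance of Definition 2.1 under a diffeomorphism $\Phi$.* Let $\hat H$, $\hat h$ and $\hat q$ refer to the variable $X=\Phi(x)$, and put $q=D\Phi(x)^*\hat q$. The two Hamiltonians take the same values, so (5) is unchanged. Triviality is unchanged as well. Let $\Sigma$ be the Hessian of $\langle\hat q,\Phi(\cdot)\rangle$ at $x$. Then

$$D\Phi^*\nabla_X\hat H=\nabla_xH+\Sigma f(x,\hat u),\qquad dq=D\Phi^*d\hat q+\Sigma x'\,dt,\qquad\nabla h=D\Phi^*\nabla\hat h .$$

In the convex combination that realizes (4), the velocities $f(x,\hat u)$ average to $x'$. So the terms containing $\Sigma$ cancel, and (4) holds in one set of coordinates if and only if it holds in the other, with the same $q^0$ and $\mu$. □
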